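\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nE}[1]{\|#1\|_{\E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Mixing Ages with Random Choices: One Worker Selection Rule for Smooth and Nonsmooth Convex Local SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age-based worker selection mixes forced and random participation in local stochastic gradient descent (SGD), and has been observed to outperform both independent sampling and round robin. We give a rule of this kind, AgeMix, that provably combines their advantages. It fills some slots by age and the others by one or two random choices, and uses no information about the losses. For convex losses that are smooth, Lipschitz, or a sum of the two, and under the usual stepsize restriction, AgeMix satisfies both the error bound of independent sampling and a reshuffling-type bound, up to constants. We then consider constant stepsizes, exact local gradients, equal weights and the time-averaged optimality gap, with $S\le M/2$ slots per round, an even number $M$ of workers, and $U$ local steps. In this model the dimension-free round complexity of AgeMix is minimax optimal up to constants among all selection rules, including rules that know the losses. This holds for every $U$, on smooth and nonsmooth classes simultaneously. In contrast, at high accuracy, every rule that serves each worker once per epoch loses a factor of order at least $\sqrt{M/(SU)}$ on Lipschitz losses.
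\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed learning with a parameter server (PS), communication is saved by letting only $S$ of the $M$ workers take part in a round, each for $U$ local steps. Federated averaging (FedAvg) draws these workers independently in every round \cite{mcmahan}. On heterogeneous data, the resulting fluctuations in participation contribute an error of order $J^{-1/2}$ after $J$ rounds \cite{scaffold}.

Balancing the participation can remove this term \cite{wangji,cho}. The best understood balanced rule is random reshuffling, which serves the workers in a new random order in each epoch. On smooth convex losses it has rate $J^{-2/3}$ \cite{mishchenko}. Liu \cite{liu} recently proved, for $S=U=1$, that its guarantee on this class is never worse than that of independent sampling. Without smoothness this fails. Koren et al.\ \cite{koren} gave Lipschitz convex losses on which suffix averages of constant-step reshuffling have error $\Omega(M^{-1/4}K^{-3/4})$ after $K$ epochs, against $O((MK)^{-1/2})$ for independent sampling. Other improved orders, based on gradients \cite{grab,cha} or on visit counts \cite{hu}, have been analyzed under smoothness. Which of the standard rules is preferable thus depends on the losses.

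Zhu, Zhang and Wang \cite{zhu} proposed a mixture. Their AgeSel scheme forces in the workers that have been absent too long and draws the rest at random. In their experiments it outperforms both FedAvg and round robin. Their analysis does not establish this comparison. It also treats the forced workers as a uniform sample in expectation (step (b2) of their appendix), although these workers are determined by the past. The question raised by their experiments therefore remains: can a mixture be better than both of its ingredients, and can it be the best possible rule?

We answer both questions affirmatively for convex losses and constant stepsizes, using a variant of AgeSel that we call AgeMix. Theorem 1 shows that its selection error is, up to a constant, at most the smaller of the errors associated with independent and with balanced participation. No smoothness is required, and local steps and gradient noise are allowed. To our knowledge, no earlier rule was known to have both guarantees for every horizon. For exact gradients, equal weights, even $M$ and $S\le M/2$, Theorem 2 gives a matching lower bound on the rounds needed by any rule. Theorem 3 shows that on Lipschitz losses, epoch-based rules are suboptimal when $U\ll M/S$, and so are rules with an almost minimal age bound. All lower bounds concern the time-averaged gap.

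The main observation is that a convex local loss is a linear function plus a nonnegative remainder. For the remainders, unbiased selection is unnecessary: it suffices that every worker keeps a constant fraction of its fair selection probability. The remaining probability can be spent on cancelling the linear parts. The technical work is to show that this cancellation does no harm when the losses are nonsmooth.

\textbf{Notations.} $\|\cdot\|$ is the Euclidean norm, $\nE{X}=(\E\|X\|^2)^{1/2}$, and $(x)_+=\max\{x,0\}$. In upper bounds, $\lesssim$ hides a factor that depends only on the design parameter $\kappa$ of AgeMix. In lower bounds, $\gtrsim$ hides an absolute constant.

\section{Problem Formulation}
\subsection{System Model}
There are $M\ge2$ workers, and the objective is
\begin{equation}
\Lc(\bt)=\frac1M\sum_{m=1}^M\Lc_m(\bt),\qquad \bt\in\mathbb R^d.
\end{equation}
Unequal weights are treated in Remark 2. Each round has $S\le M$ slots, and a \emph{selection rule} assigns $N_m^j$ of the slots of round $j$ to worker $m$. In a slot assigned to it, worker $m$ starts from $x_0=\bt^j$ and computes
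\begin{equation}
x_{u+1}=x_u-\eta\,(g_m(x_u)+\xi_u),\qquad u=0,\dots,U-1.\label{local}
\end{equation}
Here $g_m(x)$ is a fixed measurable choice of subgradient of $\Lc_m$, and $\xi_u$ is minibatch noise. The new model $\bt^{j+1}$ is the average of the $S$ points $x_U$. A worker with several slots uploads the sum of its results. The stepsize $\eta$ is constant, and we write $h=\eta U$.

A rule is \emph{epoch-based} if $n=M/S$ is an integer and each worker has exactly one slot in each epoch $\{kn,\dots,kn+n-1\}$. Round robin, random reshuffling and gradient-based reordering are examples.

\subsection{Performance Metrics}
Let $\Delta(\bt)=\Lc(\bt)-\min\Lc$. We measure accuracy by the time-averaged gap
\begin{equation}
\bar\Delta_J=\frac1J\sum_{j=0}^{J-1}\Delta_j,\qquad \Delta_j=\E\,\Delta(\bt^j).
\end{equation}
This is the convex counterpart of the averaged squared gradient in \cite{zhu}. By convexity, upper bounds on $\bar\Delta_J$ also hold for the averaged model.

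The \emph{round complexity} of a rule on a class of problems is the least $J$ for which some $\eta$ gives $\bar\Delta_J\le\varepsilon$ on the whole class. The number of downloads and uploads is at most $2SJ$.

\section{Mixed Selection in Local SGD (AgeMix)}
\subsection{Algorithm Description}
Fix integers $\kappa\ge1$ and $0\le A\le(1-1/\kappa)S$. If $A>0$, assume that $\kappa A$ divides $M$. Every round has $A$ forced slots and $S-A$ free slots.

\textit{Forced slots:} Before training, the PS splits the workers uniformly at random into $\kappa$ equal groups. The groups take turns cyclically, so the next turn goes to the group that has waited longest. A turn lasts $K=M/(\kappa A)$ rounds. In each of them, the PS draws $A$ distinct workers uniformly among the group members not yet forced during this turn.

\textit{Free slots:} The PS counts the free slots each worker has received, and fills the free slots one at a time. For each, it draws two workers independently and uniformly, and tosses a fair coin. On heads it takes the first worker. On tails it takes the one with the smaller count, or the first in case of a tie. This is the $(1+\beta)$-choice process of Peres, Talwar and Wieder \cite{ptw} with $\beta=1/2$.

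\textit{Properties of AgeMix:} Like AgeSel, the rule needs only the participation history. If $A>0$, every worker appears in any $(1+1/\kappa)M/A$ consecutive rounds. For $A=(1-1/\kappa)S$, this is $\frac{\kappa+1}{\kappa-1}$ times the least possible value $M/S$. The choice $\kappa=1$, $A=0$ gives up this hard age bound but is available for all $M$ and $S$. For $S=U=1$ it is a sampling order for ordinary SGD.

\subsection{Convergence Analysis}
\textbf{Assumption 1} (Convexity and Heterogeneity) \textit{Each $\Lc_m:\mathbb R^d\to\mathbb R$ is convex. There are a minimizer $\bt^*$ of $\Lc$ and subgradients $a_m\in\partial\Lc_m(\bt^*)$ such that}
\begin{equation}
\|\bt^0-\bt^*\|\le D,\qquad \sum_m a_m=0,\qquad \frac1M\sum_m\|a_m\|^2\le\sigma^2 .
\end{equation}
Define the remainders
\[
H_m(\bt)=\Lc_m(\bt)-\Lc_m(\bt^*)-\ip{a_m}{\bt-\bt^*}.
\]
They are convex and nonnegative, and their average is $\Delta(\bt)$.

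\textbf{Assumption 2} (Gradient Growth and Noise) \textit{There are $L,G\ge0$ such that, for all $m$ and $\bt$,}
\begin{equation}
\|g_m(\bt)-a_m\|^2\le2LH_m(\bt)+G^2.\label{growth}
\end{equation}
\textit{Given all preceding draws, including the current selection, each noise vector has mean zero and second moment at most $\sigma_L^2/B$, where $B$ is the minibatch size.}

Condition \eqref{growth} holds with $G=0$ for $L$-smooth convex losses, and with $L=0$ for $(G/2)$-Lipschitz ones. For their sums it holds with $L$ and $G^2$ doubled.

Let $\F_j$ contain the partition and all draws made before round $j$. Put
\[
a^j=\frac1S\sum_mN_m^ja_m,\qquad \mu^j=\E[a^j|\F_j],\qquad Z^j=\sum_{i<j}a^i,\qquad H^j=\frac1S\sum_mN_m^jH_m .
\]
The first lemma lists the properties of the selection process that we need.

\textbf{Lemma 1:} \textit{Let Assumption 1 hold, let $J\ge1$ and $\ell=\min\{\lceil M/S\rceil,J\}$, and let $I\subseteq\{0,\dots,J-1\}$ be an interval of at most $\ell$ rounds starting at $s$. For all $m$ and $j$, AgeMix satisfies}
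\begin{gather}
\E[N_m^j|\F_j]\ge\frac{S}{2\kappa M},\qquad \sum_{i\in I}\E[N_m^i|\F_s]\lesssim\frac{\ell S}{M},\label{p1}\\
\E\|a^j\|^2\lesssim\frac{\sigma^2}{S},\qquad \E\|Z^j\|^2\lesssim\frac{j\sigma^2}{S},\qquad \frac1J\sum_{i<J}\E\|Z^i\|^2\lesssim\frac{\ell\sigma^2}{S},\label{p2}\\
\sum_{i\in I}\nE{\mu^i}\lesssim\sigma\sqrt{\ell/S}.\label{p3}
\end{gather}

The second lemma describes one round. Let $\chi=0$ if $U=1$ and $\chi=1$ otherwise, and define
\[
\omega(t)=Lt^2+Gt,\qquad \nu^2=\frac{\sigma_L^2}{UB},\qquad V=hG^2+\frac{h\nu^2}{S}+\chi\,\omega\big(h(\sigma+\nu)\big).
\]

\textbf{Lemma 2:} \textit{Let Assumptions 1--2 hold and $hL\le1/52$. For $\lambda\in\{0,1\}$ and every square-integrable $\F_j$-measurable point $z$, AgeMix satisfies}
\begin{align}
\E\|\bt^{j+1}+(1-\lambda)ha^j-z\|^2\le{}&\E\|\bt^j-z\|^2-\frac{h}{8\kappa}\Delta_j+2h\,\E H^j(z)+13hV\notag\\
&+\lambda\,\E\big[3h^2\|a^j\|^2-2h\ip{a^j}{\bt^j-z}\big].\label{step}
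\end{align}

The two values of $\lambda$ give the two branches of the main upper bound.

\textbf{Theorem 1:} \textit{Let Assumptions 1--2 hold and $hL\le1/52$. For every $J\ge1$, AgeMix satisfies}
\begin{equation}
\bar\Delta_J\lesssim\frac{D^2}{hJ}+V+\min\left\{\frac{h\sigma^2}{S},\ \omega\Big(\frac{h\sigma\sqrt M}{S}\Big)\right\}.\label{main}
\end{equation}
\begin{proof}
Both lemmas and the theorem are proved in Section VI.
\end{proof}

The first branch is the usual bound for FedAvg. The second is quadratic in $h$ for smooth losses. For $S=U=1$ and $G=\sigma_L=0$, \eqref{main} reads $D^2/(\eta J)+\min\{1,\eta ML\}\eta\sigma^2$, which is the sharp bound for reshuffling in \cite{liu}.

For $\sigma_L=0$ and $L+G>0$, let $t=t(\varepsilon)>0$ solve $\omega(t)=\varepsilon$, and define
\begin{equation}
J^*(\varepsilon)=\frac{D^2}{t^2}+\chi\,\frac{\sigma D^2}{\varepsilon t}+\min\left\{\frac{\sigma^2D^2}{S\varepsilon^2},\ \frac{\sigma\sqrt M D^2}{S\varepsilon t}\right\}.\label{Jstar}
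\end{equation}
Here $t=\sqrt{\varepsilon/L}$ if $G=0$, and $t=\varepsilon/G$ if $L=0$. Scaling $\varepsilon$ by a constant changes $J^*$ by at most a constant factor.

\textbf{Corollary 1:} \textit{Let Assumptions 1--2 hold with $\sigma_L=0$ and $L+G>0$. With a suitable $\eta$, AgeMix has $\bar\Delta_J\lesssim\varepsilon$ for all $J\ge J^*(\varepsilon)$.}
\begin{proof}
Take $1/h=52\varepsilon/t^2+\chi\sigma/t+\min\{\sigma^2/(S\varepsilon),\sigma\sqrt M/(St)\}$. Since $L\le\varepsilon/t^2$ and $G\le\varepsilon/t$, we have $hL\le1/52$, and each term of \eqref{main} is $O(\varepsilon)$.
\end{proof}

\textit{Remark 1:} The proof shows that $\omega(\rho)$ inside the minimum in \eqref{main} can be replaced by $L\rho^2$ whenever
\begin{equation}
H_m(\bt^*+v)\le2L\|v\|^2\quad\text{for all $m$ and all } v\in\operatorname{span}\{a_1,\dots,a_M\}.\label{flat}
\end{equation}
Thus the gain from balancing needs smoothness only at the optimum, and only in the directions in which the workers disagree.

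\textit{Remark 2:} Weights $p_m>0$ summing to one, and the divisibility condition, are handled by splitting workers as in \cite{proxrr}. Choose $M'\in[2M,(2+\kappa)M]$, divisible by $\kappa A$ if $A>0$, and integers $k_m\ge Mp_m$ with sum $M'$. Replace worker $m$ by $k_m$ copies with loss $w_m\Lc_m$, where $w_m=M'p_m/k_m\le2+\kappa$. In practice, worker $m$ uses stepsize $w_m\eta$. The copies have average loss $\sum_mp_m\Lc_m$. Theorem 1 applies to them with $L$, $G$, $\sigma_L$ and $\sigma^2=\sum_mp_m\|a_m\|^2$ each multiplied by at most $2+\kappa$.

\section{Comparison Results}
We now compare AgeMix with other rules through lower bounds. Throughout this section the weights are equal, $\sigma_L=0$, and $D>0$. The stepsize is fixed before the problem is chosen. The selection rule may be randomized and may depend on the losses. The proofs are in Section VI.

\textbf{No Selection Rule Improves on AgeMix.} The complexity \eqref{Jstar} is optimal in all of its parameters.

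\textbf{Theorem 2:} \textit{There is an absolute constant $c>0$ with the following property. Let $M$ be even, $S\le M/2$, $U\ge1$ and $0<\varepsilon\le\omega(D)$. Fix any selection rule and any $\eta>0$. If $\bar\Delta_J\le c\varepsilon$ on every problem of dimension at most $M$ that satisfies Assumptions 1--2, then $J\ge cJ^*(\varepsilon)$.}

In this model, therefore, selecting by gradient norms, losses or full gradients saves at most a constant factor over AgeMix in the worst case. The same rule is optimal for all $(L,G,\sigma)$, and only the stepsize changes. One of the hard problems has dimension $M$, so gains from gradient-based orders in low dimension \cite{grab} are not excluded.

\textbf{Epochs and Tight Age Bounds Are Suboptimal.} AgeMix sometimes selects a worker again soon after its last participation. The next theorem shows what it costs to avoid this.

\textbf{Theorem 3:} \textit{Let $n=M/S\ge24$ be an integer, and let $G,\eta>0$ and $U\ge1$. In each case below there is a problem satisfying Assumptions 1--2 with $L=\sigma=0$ on which the bound holds for every schedule of the stated kind.}
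\begin{enumerate}
\item[(a)] \textit{If $J\ge n$, every epoch-based schedule has $\bar\Delta_J\gtrsim hG^2\sqrt{n/U}$.}
\item[(b)] \textit{If $0<\delta\le1/96$ and $J\ge n/\delta$, every schedule that includes each worker in any $\lfloor(1+\delta)n\rfloor$ consecutive rounds has $\bar\Delta_J\gtrsim hG^2\min\{\sqrt{n/U},\,1/(\delta U)\}$.}
\end{enumerate}

The first two steps in the proof of Theorem 2 show that accuracy $\varepsilon$ on this class requires $hJ\gtrsim D^2/\varepsilon$ and $J\gtrsim G^2D^2/\varepsilon^2$, once $\varepsilon$ is small. Hence, for small $\varepsilon$, epoch-based rules need $\gtrsim\sqrt{n/U}\,G^2D^2/\varepsilon^2$ rounds, whereas AgeMix needs $\lesssim G^2D^2/\varepsilon^2$. For fixed $U$ and $n\to\infty$, part (b) shows that an optimal rule needs a relative slack $\delta$ bounded away from zero. Subject to its divisibility conditions, AgeMix achieves any fixed slack.

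The construction follows the idea of \cite{amir,koren} of recording the history in the iterate, and its dimension is exponential in $J$.

\textbf{The Mixture Beats Both Ingredients on One Class.} The ranking observed in \cite{zhu} has the following counterpart.

\textbf{Corollary 2:} \textit{Let $U=1$ and $L,G,\sigma>0$, let $M$ be even, and let $n=M/S\ge24$ be an integer. On the problems satisfying Assumptions 1--2 and \eqref{flat}, the round complexities for all sufficiently small $\varepsilon$ satisfy}
\[
J_{\rm AgeMix}\lesssim\frac{G^2D^2}{\varepsilon^2},\qquad J_{\rm FedAvg}\gtrsim\frac{\sigma^2D^2}{S\varepsilon^2},\qquad J_{\rm epoch}\gtrsim\frac{\sqrt n\,G^2D^2}{\varepsilon^2},
\]
\textit{where the last bound holds for every epoch-based rule.}

When $\sigma^2\ge S\sqrt n\,G^2$, AgeMix is faster than all of these rules by a factor of order $\sqrt n$.

\section{Conclusions}
For convex local SGD, a single rule that mixes ages with random choices has the guarantees of both independent and balanced participation. With exact gradients, equal weights, an even number of workers and at most half of them selected per round, it is minimax optimal for constant stepsizes and the time-averaged gap.

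The lower bounds do not cover varying stepsizes, other outputs or control variates. The upper bound uses convexity of each local loss, and we have not proved it for the unmodified AgeSel rule.

\section{Appendix}
\subsection{Proof of Lemma 1}
Given the past, a free slot goes to worker $m$ with probability $q_m\in[\frac1{2M},\frac3{2M}]$. There are at least $S/\kappa$ free slots per round, which gives the first part of \eqref{p1}.

Free slots contribute at most $3\ell S/(2M)$ to the second part. Since $\ell S\le2M$, the interval $I$ meets at most three cycles through the groups, so forced slots contribute at most $3$. This is $\lesssim\ell S/M$ unless $\ell=J<K/2$. In that case all rounds lie in the first half of the first turn. Given $\F_s$, each of them then forces $m$ with probability at most $2/K\le2\kappa S/M$. This proves \eqref{p1}.

The law of the selection process is invariant under relabeling the workers. For an exchangeable random vector $x\in\mathbb R^M$, the identity $\sum_ma_m=0$ gives
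\begin{equation}
\E\Big\|\sum_mx_ma_m\Big\|^2=(\E x_1^2-\E x_1x_2)\sum_m\|a_m\|^2\le2\sigma^2\,\E\|x\|^2.\label{exch}
\end{equation}
The count vector of at most $S$ consecutive free slots has expected squared norm at most $S+3S^2/(2M)\le5S/2$. The forced workers of a round are distinct. Hence $\E\|a^j\|^2\lesssim\sigma^2/S$.

Let $x(i)$ be the vector of counts after $i$ free slots, minus $i/M$ in each entry. Giving the next slot to $m$ increases $\|x\|^2$ by $2x_m+1-1/M$. Since $\sum_mq_mx_m\le0$, we have $\E\|x(i)\|^2\le i$.

For a bound that does not grow with time, consider $\Phi=\sum_m|x_m|^3$. Put $\phi(y)=y|y|$ and $v=\|x\|^2/M$, and let $X,Y$ be independent uniform indices. Since $|\phi(y)-\phi(y')|\ge(y-y')^2/2$,
\[
\sum_m\Big(q_m-\frac1M\Big)\phi(x_m)=-\frac14\E_{X,Y}|\phi(x_X)-\phi(x_Y)|\le-\frac v4.
\]
The increment $\zeta$ of $x_m$ satisfies $|\zeta|\le1$ and has conditional second moment at most $q_m+M^{-2}\le2/M$. Also $|y+\zeta|^3\le|y|^3+3\phi(y)\zeta+3|y|\zeta^2+|\zeta|^3$. The conditional drift of $\Phi$ is therefore at most
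\[
-\tfrac34v+6\sqrt v+2\le-\tfrac14v+20.
\]
As $\Phi$ starts at zero and is nonnegative, $\sum_{i<T}\E\|x(i)\|^2\le80MT$ for all $T$.

Let $x^j=x(j(S-A))$. For $j(S-A)\le i<(j+1)(S-A)$ we have $\E\|x^j\|^2\le2\E\|x(i)\|^2+5S$. Averaging gives $\frac1J\sum_{j<J}\E\|x^j\|^2\le165M$. Now
\[
Z^j=\frac1S\sum_m(x_m^j+f_m^j)a_m,
\]
where $f^j$ indicates the workers already forced in the current, incomplete cycle. Since $\|f^j\|^2\le\min\{M,jS\}$, \eqref{exch} yields the rest of \eqref{p2}.

Finally, suppose that $k_j\in\{1,\dots,K\}$ rounds of the current turn remain at the start of round $j$. Each of the $k_jA$ waiting members is forced with probability $1/k_j$. Applying \eqref{exch} to the vector $(\E[N_m^j|\F_j])_m$ gives
\[
\nE{\mu^j}\le\frac{\sqrt2\,\sigma}{S}\Big(\frac{3S}{2\sqrt M}+\sqrt{A/k_j}\Big),
\]
where the last term is absent if $A=0$. Each value of $k_j$ occurs at most $\lceil\ell/K\rceil\le2\kappa$ times in $I$, so $\sum_{j\in I}k_j^{-1/2}\le2\sqrt{2\kappa\ell}$. Together with $\ell/\sqrt M\le\sqrt{2\ell/S}$, this proves \eqref{p3}.\hfill$\square$

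\subsection{Proof of Lemma 2}
Write $r_m(x)=g_m(x)-a_m$, which is a subgradient of $H_m$ at $x$. By \eqref{growth} and Young's inequality,
\begin{equation}
t\,\|r_m(x)\|\le\tfrac12H_m(x)+\omega(t)\qquad(t\ge0).\label{young}
\end{equation}
Since $H_m(x)\le\ip{r_m(x)}{x-\bt^*}$, it follows that
\begin{equation}
H_m(\bt^*+v)\le2\omega(\|v\|).\label{modulus}
\end{equation}
In particular $g_m$ grows at most linearly, so all second moments below are finite.

We have $\bt^{j+1}=\bt^j-h(a^j+\bar r+\bar\xi)$, where the bars average over the $SU$ local steps of the round. The noise $\bar\xi$ is conditionally centered, and $\E\|\bar\xi\|^2\le\nu^2/S$. Hence the left side of \eqref{step} is at most
\begin{equation}
\E\Big[\|\bt^j-z\|^2-2h\ip{\lambda a^j+\bar r}{\bt^j-z}+3h^2\big(\lambda\|a^j\|^2+\|\bar r\|^2\big)\Big]+\frac{3h^2\nu^2}{S}.\label{expand}
\end{equation}

Condition on $\F_j$ and on the selection, and consider one slot, with worker $m$ and iterates \eqref{local}. Put
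\[
b=\frac1U\sum_{u<U}\E H_m(x_u),\qquad R^2=2Lb+G^2,\qquad \rho=\max_{u<U}\nE{x_u-\bt^j}.
\]
Then $\frac1U\sum_{u<U}\E\|r_m(x_u)\|^2\le R^2$, and Minkowski's inequality gives $\rho\le\chi h(\|a_m\|+\nu+R)$. We have $\omega(s+t)\le2\omega(s)+2\omega(t)$. Also $\omega(hR)\le2hR^2$, because $G\le R$ and $hL\le1$. Thus
\[
\omega(\rho)\le2\omega_m+4hR^2,\qquad\text{where }\ \omega_m=\chi\,\omega\big(h(\|a_m\|+\nu)\big).
\]
With $t_u=\|x_u-\bt^j\|$, convexity and \eqref{young} give
\begin{align*}
\ip{r_m(x_u)}{\bt^j-z}&\ge H_m(x_u)-H_m(z)-t_u\|r_m(x_u)\|\ge\tfrac12H_m(x_u)-H_m(z)-\omega(t_u),\\
H_m(x_u)&\ge H_m(\bt^j)-t_u\|r_m(\bt^j)\|\ge\tfrac12H_m(\bt^j)-\omega(t_u).
\end{align*}
Moreover $\E\,\omega(t_u)\le\omega(\rho)$. By Jensen's inequality, the terms of \eqref{expand} that contain $\bar r$ are at most the average over the slots of
\begin{align*}
-hb+2hH_m(z)+2h\omega(\rho)+3h^2R^2
&\overset{(a)}{\le}-\tfrac h4H_m(\bt^j)+2hH_m(z)-\tfrac h2b+5h\omega_m+13h^2R^2\\
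&\overset{(b)}{\le}-\tfrac h4H_m(\bt^j)+2hH_m(z)+5h\omega_m+13h^2G^2.
\end{align*}
Here $(a)$ applies $b\ge\frac12H_m(\bt^j)-\omega(\rho)$ to half of $hb$ and then bounds $\omega(\rho)$, and $(b)$ uses $26hL\le1/2$.

Now remove the conditioning. The worker in each slot is marginally uniform, so $\E\,\omega_m\le\chi\,\omega(h(\sigma+\nu))$. Since $H_m\ge0$, \eqref{p1} gives $\E H^j(\bt^j)\ge\Delta_j/(2\kappa)$. This proves \eqref{step}.\hfill$\square$

\subsection{Proof of Theorem 1}
\textit{The balanced branch.} We use a moving reference point, as in \cite{mishchenko}. Let $z^j=\bt^*-hZ^j$, so that $\bt^{j+1}+ha^j-z^j=\bt^{j+1}-z^{j+1}$. Then \eqref{step} telescopes for $\lambda=0$ and $z=z^j$. By \eqref{modulus},
\[
\frac{\bar\Delta_J}{8\kappa}\le\frac{D^2}{hJ}+13V+\frac4J\sum_{j<J}\E\,\omega(h\|Z^j\|).
\]
By \eqref{p2} and Jensen's inequality, the last term is $\lesssim\omega(h\sigma\sqrt M/S)$. Since $Z^j$ lies in the span of the $a_m$, using \eqref{flat} in place of \eqref{modulus} proves Remark 1.

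\textit{The independent-sampling branch.} Put
\[
W=V+\frac{h\sigma^2}{S},\qquad X=\frac{D^2+\E\|\bt^J-\bt^*\|^2}{h}+\sum_{j<J}\Delta_j+JW.
\]
Summing \eqref{step} with $\lambda=1$ and $z=\bt^*$, and using \eqref{p2}, gives
\begin{equation}
X\lesssim\frac{D^2}{h}+JW+|\Lambda|,\qquad \Lambda=\sum_{j<J}\E\ip{a^j}{\bt^j-\bt^*}.\label{X}
\end{equation}
The bias $\Lambda$ would vanish under independent selection. We bound it by the movement of the iterates over $\ell$ rounds, and bound that movement by $X$ itself.

For $-\ell\le s<0$, set $\bt^s=\bt^*$ and $\Delta_s=0$. For $-\ell\le s<J$, define
\[
Y_s=\max\big\{\nE{\bt^j-\bt^s}:\ \max\{s,0\}\le j\le\min\{s+\ell,J\}\big\}.
\]
Sum \eqref{step} with $\lambda=1$ and $z=\bt^s$ over the rounds $i$ from $\max\{s,0\}$ to $j-1$. By \eqref{p1}, $\sum_i\E H^i(\bt^s)\lesssim\ell\Delta_s$. In the inner products, $a^i$ can be replaced by $\mu^i$, and \eqref{p3} applies. Therefore
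\[
Y_s^2\lesssim D^2\mathbb I\{s<0\}+h\ell(\Delta_s+W)+h\sigma\sqrt{\ell/S}\;Y_s.
\]
Since $h^2\sigma^2\ell/S\le h\ell W$, Young's inequality absorbs the last term. Summing over the at most $2J$ values of $s$ gives
\begin{equation}
\sum_sY_s^2\lesssim h\ell X,\qquad \sum_sY_s\lesssim\sqrt{Jh\ell X}.\label{Y}
\end{equation}

Let $y^j=\frac1\ell\sum_{s=j-\ell+1}^j\bt^s$. It is $\F_j$-measurable, and $y^j-y^{j-1}=(\bt^j-\bt^{j-\ell})/\ell$. Summation by parts yields
\[
\Lambda=\underbrace{\sum_{j<J}\E\ip{\mu^j}{\bt^j-y^j}}_{T_1}-\underbrace{\frac1\ell\sum_{j=1}^{J-1}\E\ip{Z^j}{\bt^j-\bt^{j-\ell}}}_{T_2}+\underbrace{\E\ip{Z^J}{y^{J-1}-\bt^*}}_{T_3}.
\]
By \eqref{p2}, \eqref{p3}, \eqref{Y} and the Cauchy--Schwarz inequality,
\begin{align*}
|T_1|&\lesssim\frac\sigma\ell\sqrt{\frac\ell S}\sum_sY_s\lesssim\sqrt{JWX},\\
|T_2|&\le\frac1\ell\Big(\sum_{j<J}\E\|Z^j\|^2\Big)^{1/2}\Big(\sum_sY_s^2\Big)^{1/2}\lesssim\sqrt{JWX},\\
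|T_3|&\le\nE{Z^J}\Big(\nE{\bt^J-\bt^*}+\frac1\ell\sum_{s=J-\ell}^{J-1}Y_s\Big)\lesssim\sigma\sqrt{J/S}\,\sqrt{hX}\le\sqrt{JWX}.
\end{align*}
Substituting into \eqref{X} and applying Young's inequality gives $X\lesssim D^2/h+JW$. Hence $\bar\Delta_J\lesssim D^2/(hJ)+W$.\hfill$\square$

\subsection{Proof of Theorem 2}
Let $t=t(\varepsilon)\le D$ and $k=\varepsilon/(4t)$. Define the Huber function
\[
\psi(x)=\begin{cases}kx^2/(2t),&|x|\le t,\\ k(|x|-t/2),&|x|>t.\end{cases}
\]
Then $\psi(t)=\varepsilon/8$, the ratio $\psi(x)/x$ increases for $x>0$, and $\psi'^2\le\min\{k^2,2k\psi/t\}$. Since $\varepsilon=Lt^2+Gt$, either $L\ge2k/t$ or $G\ge2k$. In both cases $2\psi'^2\le2L\psi+G^2$.

Consequently \eqref{growth} holds for remainders of the form $\psi(\|\bt\|)$, or $\psi(\ip{v}{\bt})$ with $\|v\|^2\le2$. It still holds if $\psi$ is multiplied by a constant in $[0,1]$ on either half-line. All problems below have such remainders and have $\bt^*=0$. Fix signs $s_m=\pm1$ with sum zero. Suppose that $\bar\Delta_J\le c\varepsilon$ on each problem, with $c$ sufficiently small.

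\textit{Step 1: the total stepsize.} Give all workers the loss $\lambda\psi(z)$, where $\lambda k=\min\{k,D/(2hJ)\}$, and start at $z=D$. Then $z\ge D/2$ throughout, so the gap is at least $\lambda kD/8\ge\min\{\varepsilon/32,D^2/(16hJ)\}$. With $\lambda=1$ instead, the initial gap is at least $\varepsilon/8$. These two facts imply
\begin{equation}
hJ\ge\frac{D^2}{16c\varepsilon}\ge\frac{D^2}{\varepsilon},\qquad J\ge\frac1{8c}.\label{slow}
\end{equation}

\textit{Step 2: the term $D^2/t^2$.} If $\eta k\ge2t$, then on the common loss $\psi(z)$, started at $t$, the iterates alternate between $t$ and $t-\eta k\le-t$. The gap would stay at least $\varepsilon/8$. Hence $\eta k<2t$.

Next take $\Lc_m(y,z)=\psi(y+s_m\alpha z)$ with $\alpha=t/D$, started at $(0,D)$. This is a version of the classical example of slow alternating projections. In a local run, $q=y+s_m\alpha z$ takes steps directed toward zero, of length less than $4t$. So $|q|\le\max\{|q_0|,4t\}$, where $q_0$ is its initial value. The change in $z$ is $s_m\alpha/(1+\alpha^2)$ times the change in $q$. Also $\Delta(\bt^j)\ge\psi(q_0)/2$ implies $|q_0|\le t/2+2\Delta(\bt^j)/k$. Therefore
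\[
|z^{j+1}-z^j|\le\alpha\big(5t+4\Delta(\bt^j)/k\big),\qquad \E|z^j-D|\le6t^2J/D\quad(j\le J).
\]
If $J\le D^2/(12t^2)$, then $\E z^j\ge D/2$. Convexity then gives $\Delta_j\ge\psi(\alpha\,\E z^j)\ge\varepsilon/32$ for every $j<J$, a contradiction. Thus $J>D^2/(12t^2)$.

\textit{Step 3: the selection term.} Suppose that $h\sigma^2/S\ge\varepsilon$ and $h\sigma\sqrt M/S\ge t$. Put
\[
w=\big\lfloor\tfrac12\min\{M/S,J\}\big\rfloor\ge\tfrac14\min\{M/S,J\},\qquad \rho=h\sigma\sqrt{w/(2S)}.
\]
By \eqref{slow}, $\rho\ge t/3$. In $\mathbb R^M$, start at zero and take
\[
\Lc_m(\bt)=\lambda\psi(\|\bt\|)+\ip{a_m}{\bt},\qquad a_m=\sigma(e_m-\mathbf 1/M),\qquad \lambda k=\min\{k,\rho/(2hw)\}.
\]
The count vector of any $w$ consecutive rounds is integral and has sum $wS\le M/2$. After centering, its squared norm is at least $wS-(wS)^2/M\ge wS/2$. During these rounds the linear terms therefore move the model by at least $\rho$, while the other term moves it by at most $\rho/2$.

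So one of $\bt^j$ and $\bt^{j+w}$ has norm at least $\rho/4$. At least $J/2$ such pairs lie in $\{0,\dots,J-1\}$, and each round belongs to at most two. Hence at least $J/4$ rounds have gap at least
\[
\lambda\psi(\rho/4)\ge\frac{\lambda k\rho}{96}=\frac1{96}\min\Big\{k\rho,\frac{h\sigma^2}{4S}\Big\}\ge\frac{\varepsilon}{1152}.
\]
This is a contradiction. Thus $1/h>\min\{\sigma^2/(S\varepsilon),\sigma\sqrt M/(St)\}$, and by \eqref{slow}, $J$ is at least the last term of \eqref{Jstar}.

\textit{Step 4: the drift term.} Let $U\ge2$. We adapt the drift effect known from \cite{woodworth} so that no selection can cancel it. If $\sigma<4k$, then $\sigma D^2/(\varepsilon t)<D^2/t^2$, and Step 2 suffices. Otherwise, suppose that $h\sigma\ge8t$. Let $\varphi=\psi$ on $(-\infty,0]$ and $\varphi=\psi/8$ on $(0,\infty)$. Start at zero and take
\[
\Lc_m(y,z)=\sigma s_my+\varphi(z+s_my).
\]
With $q=z+s_my$, a local step changes $z$ by $-\eta\varphi'(q)$ and decreases $q$ by $\eta(\sigma+2\varphi'(q))\ge\eta\sigma/2$. No round decreases $z$ by more than $hk/8$.

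Call a round \emph{near} if it starts with $|y|+|z|\le t$. In a near round, every slot has $q\le-t$ at all steps $u\ge U/2$, and there are at least $U/3$ such steps. So $z$ increases by at least $hk(\frac13-\frac1{12})=hk/4$.

Let $N$ be the number of near rounds. At the start of the last one,
\[
t\ge z\ge(N-1)hk/4-(J-N)hk/8.
\]
By \eqref{slow}, this gives $3N\le J+2+32t^2/(h\varepsilon)\le2J$. Each of the other rounds, of which there are at least $J/3$, has gap at least $\psi(t)/16=\varepsilon/128$. This is a contradiction. Hence $1/h>\sigma/(8t)$, and $J\ge\sigma D^2/(8\varepsilon t)$.

Steps 2--4 together give $J\ge J^*(\varepsilon)/25$.\hfill$\square$

\subsection{Proof of Theorem 3}
We construct $3$-Lipschitz convex functions $f_m$ for stepsize one. The required losses are then $\Lc_m(\bt)=\eta g^2f_m(\bt/(\eta g))$ with $g=G/3$. Put
\[
w=\lfloor n/24\rfloor\ge n/48,\qquad \gamma=\frac1{4wU},\qquad b=\frac{\sqrt{wU}}4,
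\]
and let $\lambda\in(0,1/8]$ be chosen later.

\textit{Step 1: the trajectories.} A \emph{history} $P$ is a sequence of fewer than $J$ multisets of $S$ workers. We use orthonormal vectors of three kinds: $e_0$, \emph{common} vectors $e_{P,u}$, and \emph{private} vectors $e_{P,m,u}$, where $0\le u<U$. Let $\Pi_m$ be the projection onto those $e_{P,u}$ for which $m$ appears in the last $2w$ rounds of $P$. Define
\[
Q_m(x)=\lambda(\|\Pi_mx\|-b)_+.
\]
Its subgradient $Q_m'(x)$ is taken to be $\lambda\Pi_mx/\|\Pi_mx\|$ if $\|\Pi_mx\|>b$, and zero otherwise.

Let $x_\emptyset=\beta e_0$ with $\beta=\min\{1,D/(\eta g)\}$. Recursively, set $x_{P,m,0}=x_P$ and
\begin{equation}
x_{P,m,u+1}=(1-\gamma)x_{P,m,u}+d_{P,m,u}-Q_m'(x_{P,m,u}),\qquad d_{P,m,u}=e_{P,u}+e_{P,m,u}.\label{traj}
\end{equation}
When $P$ is extended by one multiset, the new point is the average of $x_{P,m,U}$ over that multiset.

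Each step sets two previously zero coordinates to one. It multiplies every other coordinate by a factor in $[1-\gamma-\lambda/b,\,1-\gamma]\subset(0,1)$. Hence all points are coordinatewise nonnegative, and summing a geometric series gives $\|x\|^2\le1+2/\gamma$. In particular, $\gamma\|x\|\le3/4$.

For fixed $m$, the points $x_{P,m,u}$ with $0\le u<U$ are distinct. Indeed, the number of nonzero common coordinates is $|P|U+u$, which determines $|P|$ and $u$. Private coordinates shrink by exactly $1-\gamma$ per step, so their values determine the multiplicities in each round of $P$.

\textit{Step 2: the functions.} With $v$ ranging over the triples $(P,m,u)$ of worker $m$, define
\[
f_m(x)=Q_m(x)+\Big(\max_v\big\{\gamma\ip{x_v}{x}-\tfrac\gamma2\|x_v\|^2-\ip{d_v}{x}\big\}\Big)_+.
\]
This function is convex, has Lipschitz constant at most $\frac18+\frac34+\sqrt2<3$, and satisfies $f_m\ge0=f_m(0)$. So we may take $a_m=0$.

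At $x=x_v$, the piece indexed by $v'$ equals
\[
\tfrac\gamma2\big(\|x_v\|^2-\|x_v-x_{v'}\|^2\big)-\ip{d_{v'}}{x_v}.
\]
The inner product is nonnegative, and it vanishes for $v'=v$. Thus $v$ is the unique maximizing piece, and its value is positive. We choose the subgradient $Q_m'(x_v)+\gamma x_v-d_v$ there. Local SGD then follows \eqref{traj} under every schedule.

\textit{Step 3: rounds with a large gap.} Fix a schedule. Call a slot \emph{early} if its worker holds a previous slot in the same round, or a slot in one of the preceding $12w$ rounds.

Consider a slot of worker $m$ that is not early. Every nonzero coordinate retained by $\Pi_m$ has been shrinking for at least $10w$ full rounds. Throughout this slot, therefore,
\[
\|\Pi_mx\|^2\le(1-\gamma)^{20wU}/\gamma\le4e^{-5}wU<b^2,
\]
and $Q_m'$ vanishes.

Let $E\ge0$ satisfy
\begin{equation}
E\le\frac{wS}2,\qquad \frac{U\lambda E}{bS}\le\frac14.\label{E}
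\end{equation}
Call a round $j\ge2w$ \emph{clean} if rounds $j-2w,\dots,j-1$ contain at most $E$ early slots. A round with $E'$ early slots multiplies each common coordinate, from the moment it is written, by at least $1-U\gamma-U\lambda E'/(bS)$. At the start of a clean round $j$, each of the $wU$ common coordinates written in rounds $j-w,\dots,j-1$ is therefore at least $1-\frac14-\frac14=\frac12$.

If $m$ was selected in rounds $j-2w,\dots,j-w-1$, then $\Pi_m$ retains all these coordinates. For such a worker, $\|\Pi_mx\|\ge2b$ and $f_m(x)\ge\lambda b$. There are at least $wS-E\ge M/96$ such workers. So every clean round satisfies
\begin{equation}
\Delta(\bt^j)\ge\eta g^2\lambda b/96.\label{clean}
\end{equation}

\textit{Step 4: counting clean rounds.} For (a), take $E=0$ and $\lambda=1/8$. Every round whose position in its epoch is at least $14w$ is clean. Each complete epoch has at least $n/3$ such rounds, so there are at least $J/6$ in total. Since $\lambda b=\sqrt{wU}/32$, \eqref{clean} proves (a).

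For (b), take $E=48\delta wS$ and $\lambda=\min\{1/8,\,b/(192\delta wU)\}$. These satisfy \eqref{E}. For each worker, list the rounds of its slots in order, preceded by $-1$ and followed by $J$. Consecutive differences are at most $(1+\delta)n$, and a difference ending at an early slot is at most $12w\le n/2$. If $T$ is the total number of early slots, summing over the workers gives
\[
MJ\le(SJ+M)(1+\delta)n-Tn/2.
\]
Since $M\le\delta SJ$, we obtain $T\le2\delta SJ+2(1+\delta)M\le6\delta SJ$.

Each slot lies in at most $2w$ of the windows that define clean rounds. So at most $2wT/E\le J/4$ rounds $j\ge2w$ fail to be clean. As $2w\le J/4$, at least $J/2$ rounds are clean. Finally, $\lambda b=\min\{\sqrt{wU}/32,\,1/(3072\delta)\}$, and \eqref{clean} proves (b).\hfill$\square$

\subsection{Proof of Corollary 2}
For AgeMix, take $h$ to be a small constant multiple of $\varepsilon/G^2$ in Theorem 1. By Remark 1 the selection term is $O(\varepsilon^2)$ as $\varepsilon\to0$, which gives the first bound.

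The problems in Theorem 3 and in Steps 1--2 of the proof of Theorem 2 have $a_m=0$, so they satisfy \eqref{flat}. Apply those two steps with $\varepsilon/c$ in place of $\varepsilon$. They show that every rule needs $hJ\gtrsim D^2/\varepsilon$, and that $J\to\infty$ as $\varepsilon\to0$. For epoch-based rules, Theorem 3(a) gives $\varepsilon\gtrsim hG^2\sqrt n$, and the third bound follows.

For FedAvg, take $\Lc_m(z)=Lz^2/2+\sigma s_mz$, started at zero. This problem also satisfies \eqref{flat}. The $a^j$ are independent and centered. Their variance is at least $\sigma^2/(2S)$, whether the workers within a round are drawn with or without replacement. Hence
\[
\Delta_j\ge\frac{Lh^2\sigma^2}{4S}\sum_{i<j}(1-hL)^{2i}\gtrsim\frac{h\sigma^2}{S}\qquad\text{whenever } hLj\ge1.
\]
For small $\varepsilon$ we have $hLJ\ge2$, so this holds for all $j\ge J/2$. Thus $\varepsilon\gtrsim h\sigma^2/S$, which together with $hJ\gtrsim D^2/\varepsilon$ gives the second bound.\hfill$\square$

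\end{document}
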